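# Measuring deviations from symmetry about an unknown center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact inference on the symmetry of a random vector usually requires a known center. We study what is possible when the center is unknown, for independent identically distributed observations and any known compact group $G$ of orthogonal matrices. A measure of deviation that vanishes precisely under symmetry and has a bounded unbiased estimator exists if and only if no orbit of $G$ is a finite set with more than one point. The same condition decides whether a strictly unbiased (possibly randomized) test exists. For spherical symmetry in dimension $p\ge2$, four observations are necessary and sufficient for such a test. For symmetry on the real line, no sample size is sufficient.

In all negative cases we determine how much asymmetry must be overlooked. Among laws giving mass at least $3/4$ to a unit ball, the largest Wasserstein distance from symmetry that is invisible to all unbiased tests based on $n$ observations has exact order $n^{-\tau}$. The exponent is arithmetic: it is a minimal ratio of the rational and the real dimension of an orbit. It also governs the identification of symmetry from $n$ replicated measurements with unrestricted individual effects. We assume neither moments nor densities, and characteristic functions may have zeros.

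## 1 Introduction

Symmetry assumptions, such as spherical symmetry, central symmetry or exchangeability, underlie much of multivariate and nonparametric statistics. If the center is known, they can be tested exactly by randomization (Hoeffding, 1952; Chiu and Bloem-Reddy, 2023). If it is unknown, it is commonly estimated, and the guarantees become asymptotic; see Koltchinskii and Li (1998), Zhu and Neuhaus (2003), Albisetti et al. (2020) and Babić et al. (2021) for spherical and elliptical symmetry.

Bai and Dette (2025) argue that the deviation from symmetry should be measured rather than merely tested. They estimate a minimum $L^2$-distance from spherical symmetry about the origin. Their $U$-statistic needs no moments, and its expectation is exactly zero under symmetry. That exactness relies on the center being known.

This paper asks whether exactness can be kept when the center is unknown. We look for a bounded kernel whose expectation is zero for every symmetric law, whatever its center, and positive for every other law. For independence and for the two-sample problem, such kernels go back to Hoeffding (1948) and Lehmann (1951). They yield unbiased estimators, finite sample confidence intervals and strictly unbiased tests. For symmetry on the line, the triples statistic of Randles et al. (1980) has mean zero for any center, but it also has mean zero for some asymmetric laws. McCormack (2025) characterizes the existence of unbiased tests in multinomial models by separating polynomials. We know of no corresponding result for symmetry about an unknown center.

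We answer the question for all compact groups. Section 2 introduces measures of deviation that do not involve the center. Section 3 attaches to each group an index $\tau\in[1,\infty]$ and proves the following dichotomy.

* If $\tau=\infty$, one of these measures characterizes symmetry among all distributions.
* If $\tau<\infty$, no bounded kernel of any degree does so. After normalizing the scale, the best kernel of degree $n$ resolves deviations down to order $n^{-\tau}$ in Wasserstein distance, and no further.

For example, $\tau=1$ for central symmetry. For rotational symmetry in the plane, $\tau=2$ for order five, $\tau=1$ for order six and $\tau=3$ for order seven. Section 4 gives the sharp sample size for spherical symmetry and treats replicated measurements. All proofs are in the appendix.

The closest earlier work concerns the recovery of a function, up to translation, from its higher order autocorrelations. Yellott and Iverson (1992) and Jaming and Kolountzakis (2003) use modulated band-limited functions to show that no fixed order suffices. Our lower bounds start from the same device. Their examples concern translation invariant statistics, whereas we obtain a signed mixture representation that applies to all statistics. In the replicate model, identification goes back to Kotlarski (1967), who assumes non-vanishing characteristic functions; Evdokimov and White (2012) weaken this assumption. Treating phases as characters on the integer span of a set of frequencies is familiar from quasicrystallography (Rokhsar et al., 1988). To our knowledge, the classification, the exponent $\tau$ and the matching bounds are new.

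## 2 A measure of deviation that does not involve the center

Let $Y_1,\dots,Y_n$ be independent with law $P$ on $\mathbb R^p$ and characteristic function $\varphi=\varphi_P$. Let $G$ be a compact subgroup of $O(p)$. We write $P\in\mathcal S_G$ if, for some $\mu\in\mathbb R^p$,
$$k(Y_1-\mu)\overset{d}{=}Y_1-\mu\qquad\text{for all }k\in G .$$
Equivalently, $e^{-i\mu\cdot t}\varphi(t)$ is constant on every orbit $Gt$. Spherical symmetry is the case $G=O(p)$.

To remove $\mu$, consider the closed cone
$$Z_m=\Big\{(s,t)=(s_1,\dots,s_m,t_1,\dots,t_m):\ s_j\in Gt_j\text{ for all }j,\ \ \sum_js_j=\sum_jt_j\Big\}.$$
Every $P\in\mathcal S_G$ satisfies
$$\prod_{j=1}^m\varphi(s_j)=\prod_{j=1}^m\varphi(t_j)\qquad\text{on }Z_m,\tag{2.1}$$
since the center contributes the same factor to both sides. Fix a probability measure $\pi_m$ with support $Z_m$ and define
$$\mathcal D_m^2(P)=\int\Big|\prod_{j=1}^m\varphi(s_j)-\prod_{j=1}^m\varphi(t_j)\Big|^2\pi_m(ds,dt).\tag{2.2}$$
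By continuity, $\mathcal D_m(P)=0$ is equivalent to (2.1). This property is preserved by shifting and rescaling $P$. Padding with zeros shows that it implies $\mathcal D_j(P)=0$ for $j\le m$.

Put $e_{s,t}(y_1,\dots,y_m)=\exp(i\sum_js_j\cdot y_j)-\exp(i\sum_jt_j\cdot y_j)$ and
$$H_m(y_1,\dots,y_{2m})=\operatorname{Re}\int e_{s,t}(y_1,\dots,y_m)\,\overline{e_{s,t}(y_{m+1},\dots,y_{2m})}\ \pi_m(ds,dt).\tag{2.3}$$
Then $|H_m|\le4$, the kernel is unchanged by a common translation of its arguments, and $\mathbb E_PH_m=\mathcal D_m^2(P)$. For $n\ge 2m$, the $U$-statistic $\hat{\mathcal D}^2_{m,n}$ with kernel $H_m$ is therefore unbiased for every $P$.

We compare this construction with all possible competitors. A *null kernel of degree $n$* is a bounded measurable function $h$ of $n$ observations with $\mathbb E_Qh=0$ for all $Q\in\mathcal S_G$. No invariance is required. A law $P$ is *invisible at degree $n$* if $\mathbb E_Ph=0$ for every null kernel of degree $n$.

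The size of a deviation is expressed by
$$d(P)=\inf_{Q\in\mathcal S_G}W_1(P,Q),$$
where $W_1(P,Q)\in[0,\infty]$ is the infimum of $\mathbb E|Y-Y'|$ over all couplings. To fix the scale without using moments, let $\mathcal T$ be the class of laws giving mass at least $3/4$ to some closed ball of radius one. For $P\in\mathcal T$,
$$|\varphi(t)|\ge\tfrac34\cos 1-\tfrac14>0\qquad(|t|\le1).\tag{2.4}$$

Throughout, $c$ and $C$ are positive constants that depend only on $G$ and may change from line to line.

## 3 Resolution limits and first statistical applications

### 3.1 The resolution limit

Let $G_0$ be the identity component of $G$, and let $F$ be the space of vectors fixed by $G_0$. These are exactly the vectors with a finite orbit. Let $\operatorname{Fix}(G)$ be the space of vectors fixed by $G$, and put $V=F\cap\operatorname{Fix}(G)^\perp$. We define
$$\tau=\tau(G)=\min_{v\in V\setminus\{0\}}\ \frac{\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(Gv)}{\dim_{\mathbb R}\operatorname{span}_{\mathbb R}(Gv)},\tag{3.1}$$
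with $\tau=\infty$ if $V=\{0\}$. The ratio takes only finitely many values, because $G/G_0$ is finite. Note that $\tau=\infty$ if and only if every orbit is either a single point or infinite.

| Symmetry | $\tau$ |
|---|---|
| spherical ($p\ge2$), or any connected group | $\infty$ |
| central symmetry, sign changes, permutations, or any nontrivial group of integer matrices | $1$ |
| planar rotations of order $q\ge3$ | $\frac12[\mathbb Q(e^{2\pi i/q}):\mathbb Q]$, half of Euler's totient of $q$ |

Our first result covers the case $\tau=\infty$. Let $m_p=4p^2+6p+1$.

**Theorem 3.1.** *If $\tau=\infty$ and $m\ge m_p$, then for every probability measure $P$ on $\mathbb R^p$,*
$$\mathcal D_m(P)=0\iff P\in\mathcal S_G .$$
*If $G$ is connected, this holds for all $m\ge3$.*

For all other groups there is a resolution limit, and the next result gives its exact order.

**Theorem 3.2.** *Let $\tau<\infty$.*

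*(a) There is $m_0=m_0(G)$ such that, for $m\ge m_0$ and $P\in\mathcal T$,*
$$\mathcal D_m(P)=0\quad\Longrightarrow\quad d(P)\le C\,m^{-\tau}.$$

*(b) For every $n\ge1$ there are laws $P_n\in\mathcal T$ and $Q_n\in\mathcal T\cap\mathcal S_G$ with $C^\infty$ densities such that $d(P_n)\ge c\,n^{-\tau}$ and*
$$P_n^{\otimes n}=\int Q_n(\cdot-\mu)^{\otimes n}\ \nu_n(d\mu)\tag{3.2}$$
*for a finite signed measure $\nu_n$ of total mass one.*

*Consequently, for all $n\ge2m_0$,*
$$c\,n^{-\tau}\le\sup\{d(P):P\in\mathcal T\text{ is invisible at degree }n\}\le C\,n^{-\tau}.\tag{3.3}$$

By (3.2), a sample from $P_n$ is a signed mixture of samples from symmetric laws. By part (a), the single kernel $H_{\lfloor n/2\rfloor}$ has the same order of resolution as all null kernels of degree $n$ together.

In total variation, the invisible deviations need not shrink at all. On the line, every law is within total variation distance $1/2$ of a symmetric law, so the following bound is best possible.

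**Theorem 3.3.** *Let $p=1$ and $G=\{\pm1\}$. For every $n$ and $\varepsilon>0$ there is a law with a $C^\infty$ density that is invisible at degree $n$ and has total variation distance at least $1/2-\varepsilon$ from $\mathcal S_G$.*

### 3.2 Unbiased tests and relevant hypotheses

Fix $\alpha\in(0,1)$. A possibly randomized test is *unbiased* if its rejection probability is at most $\alpha$ on $\mathcal S_G$ and at least $\alpha$ elsewhere. It is *strictly unbiased* if the second inequality is always strict.

**Theorem 3.4.** *(a) For every $G$ there is a sequence of translation invariant unbiased tests, defined for $n\ge2$, with the following properties. The rejection probability is exactly $\alpha$ on $\mathcal S_G$, it exceeds $\alpha$ whenever $\mathcal D_{\lfloor n/2\rfloor}(P)>0$, and it tends to one for every fixed $P\notin\mathcal S_G$.*

*(b) If $\tau<\infty$, every unbiased test based on $n$ observations has power exactly $\alpha$ at the law $P_n$ constructed for Theorem 3.2(b).*

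Thus $n^{-\tau}$ is also the order of the largest deviation in $\mathcal T$ against which all unbiased tests have power $\alpha$. Theorems 3.1, 3.2 and 3.4 give the following classification.

**Corollary 3.1.** *For a compact group $G\subset O(p)$, the following are equivalent.*

1. *No orbit of $G$ is a finite set with more than one point.*
2. *There is a bounded kernel $h$ such that $\mathbb E_Ph=0$ if and only if $P\in\mathcal S_G$.*
3. *There is such a kernel which is translation invariant and has nonnegative expectation.*
4. *For some sample size there is a strictly unbiased test of $\mathcal S_G$.*

In particular, symmetry about an unknown point of the real line has no strictly unbiased test, however large the sample. The proof shows that this remains true if only laws with smooth densities are admitted.

**Remark 3.1.** (a) In the setting of Theorem 3.1, one can assess the relevant hypotheses $\mathcal D_m^2\le\Delta$ and $\mathcal D_m^2\ge\Delta$ in finite samples and in any dimension. Indeed, the inequality of Hoeffding (1963) for $U$-statistics shows that
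$$\hat{\mathcal D}^2_{m,n}\pm\sqrt{32\log(2/\alpha)/\lfloor n/(2m)\rfloor}$$
covers $\mathcal D_m^2(P)$ with probability at least $1-\alpha$, for every $P$. The measure is weakly continuous. Along a tight sequence it therefore tends to zero if and only if all limit laws are symmetric.

(b) The limit (3.3) is smaller than the sampling error $n^{-1/2}$ of a single sample of size $n$. It matters when the degree is fixed and more data cannot help, as for a $U$-statistic of given order or in the model of Section 4.2.

(c) The group is known throughout. We do not treat an unknown orientation or scatter matrix.

## 4 Spherical symmetry and replicated measurements

### 4.1 The sharp sample size for spherical symmetry

Let $G=O(p)$ with $p\ge2$. Let $S$ and $T$ be independent standard normal vectors. Given them, let $R$ be Haar distributed on the group of orthogonal matrices that fix $S+T$. With $\pi_2$ the law of $(RS,RT,S,T)$, the measure (2.2) is
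$$\begin{aligned}\mathcal D_2^2(P)&=\mathbb E\,\big|\varphi(RS)\varphi(RT)-\varphi(S)\varphi(T)\big|^2\\&=2\min_g\ \mathbb E\,\big|\varphi(S)\varphi(T)-g(S+T,|S|,|T|)\big|^2,\end{aligned}\tag{4.1}$$
where the minimum is over measurable complex functions. The second equality holds because $(S,T)$ and $(RS,RT)$ are conditionally independent and identically distributed given $(S+T,|S|,|T|)$. Like the measure of Bai and Dette (2025), (4.1) is a minimum distance. It refers to a pair of observations instead of a single one.

**Theorem 4.1.** *Let $p\ge2$. The measure (4.1) vanishes if and only if $P$ is spherically symmetric about some point. A strictly unbiased test of this hypothesis exists if and only if $n\ge4$. For $n\le3$, every unbiased test has power $\alpha$ at every law with a density.*

### 4.2 Identification from replicated measurements

Consider independent copies of a vector of $n$ replicates
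$$X_j=M+Y_j,\qquad j=1,\dots,n .$$
The errors $Y_j$ are independent with law $P$. The individual effect $M$ is unrestricted and may depend on the errors.

Write $P\sim_nQ$ if $(Y_2-Y_1,\dots,Y_n-Y_1)$ has the same law under $P$ and $Q$. Two error laws can explain the same distribution of the data exactly when they are related in this way. Indeed, one can couple the two error vectors so that their differences agree, and then adjust $M$. The next result thus describes what can be learned from arbitrarily many individuals.

**Theorem 4.2.** *Let $Q\in\mathcal S_G$, and let $P$ be any law with $P\sim_nQ$.*

*(a) If $\tau=\infty$ and $n\ge2m_p$, then $P\in\mathcal S_G$. If in addition $\operatorname{Fix}(G)=\{0\}$, then $P$ is a translate of $Q$. For spherical symmetry with $p\ge2$, the latter holds for all $n\ge3$.*

*(b) If $\tau<\infty$, $Q\in\mathcal T$ and $n\ge n_0(G)$, then $d(P)\le Cn^{-\tau}$. If in addition $\operatorname{Fix}(G)=\{0\}$, then*
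$$\inf_\mu W_1\big(P,Q(\cdot-\mu)\big)\le Cn^{-\tau}.$$
*For every such $G$, both bounds have optimal order.*

## Appendix A. Preliminary technical results

The first lemma is in the spirit of the topological constructions of averaging sets by Seymour and Zaslavsky (1984) and Kane (2015). Put $\ell=p(2p+3)$, so that $m_p=2\ell+1$.

**Lemma A.1.** *Let $X\subset\mathbb R^p$ be compact and path-connected, with $0$ in its convex hull. Then every $x\in X$ is a sum of at most $\ell$ differences of two points of $X$.*

*Proof.* The affine hull of $X$ contains $0$ and is thus a linear space, of dimension $r\le p$. We may assume $r\ge1$. Choose $x_0,\dots,x_r\in X$ spanning a simplex of maximal volume, and use coordinates with respect to the basis $e_j=x_j-x_0$. By Cramer's rule, $\|y-x_0\|_\infty\le1$ for $y\in X$, and hence for $y$ in the convex hull. In particular $\|x\|_\infty\le2$.

Let $\gamma_j:[0,1]\to X$ be a path from $x_0$ to $x_j$, and put
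$$A_j(u)=\lfloor u\rfloor e_j+\gamma_j(u-\lfloor u\rfloor)-x_0,\qquad u\in\mathbb R .$$
This function is continuous and satisfies $\|A_j(u)-ue_j\|_\infty\le2$. Hence $u\mapsto u+x-\sum_jA_j(u_j)$ maps $\mathbb R^r$ into the cube $\|u\|_\infty\le2r+2$. Brouwer's theorem gives a point of this cube with $x=\sum_jA_j(u_j)$. Each term is a sum of at most $2r+3$ differences. ∎

In the next two lemmas $\tau<\infty$. The finite group $\Gamma=G/G_0$ acts orthogonally on $V$. By Maschke's theorem, every finite-dimensional $\Gamma$-invariant $\mathbb Q$-subspace $W\subset V$ is a direct sum of $\mathbb Q$-irreducible ones. Each summand is the rational span of an orbit, so (3.1) gives
$$\dim_{\mathbb R}\operatorname{span}_{\mathbb R}W\le\tau^{-1}\dim_{\mathbb Q}W.\tag{A.1}$$
The same decomposition shows that the minimum in (3.1) is attained by an orbit whose rational span is irreducible.

For $x=\sum_\gamma x_\gamma\gamma\in\mathbb R[\Gamma]$, write $\|x\|^2=\sum_\gamma x_\gamma^2$ and $xv=\sum_\gamma x_\gamma\,\gamma v$. Let $I=\{x\in\mathbb Z[\Gamma]:\sum_\gamma x_\gamma=0\}$.

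**Lemma A.2.** *Let $L=I$ or $L=\mathbb Z[\Gamma]$. For every $v\in V$, the additive group $L$ is generated by elements $x$ with*
$$\|x\|+|xv|\le C(1+|v|)^{1/\tau}.$$

*Proof.* On the real span $L_{\mathbb R}$ of $L$, consider the Euclidean norm $N(x)=(\|x\|^2+|xv|^2)^{1/2}$. Both $N$ and $\|\cdot\|$ are invariant under left multiplication by $\Gamma$. Let $\lambda_1\le\dots\le\lambda_q$ be the successive minima of $L$ with respect to $N$.

Let $E$ be the real span of $\{x\in L:N(x)<\lambda_q\}$, and let $E'$ be its orthogonal complement in $L_{\mathbb R}$ with respect to $\|\cdot\|$. Both spaces are rational and $\Gamma$-invariant. With $r=\dim E'\ge1$, we have $\lambda_{q-r+1}=\dots=\lambda_q$.

Minkowski's second theorem (Cassels, 1959, Chapter VIII) gives $\lambda_1\cdots\lambda_q\le C\operatorname{covol}_N(L)$. Hadamard's inequality gives $\operatorname{covol}_N(L\cap E)\le\lambda_1\cdots\lambda_{q-r}$. For the lattice $\bar L=L/(L\cap E)$ with the quotient norm, it follows that
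$$\lambda_q^{\,r}\le C\operatorname{covol}_N(\bar L).\tag{A.2}$$

Identify $L_{\mathbb R}/E$ with $E'$. A lattice of integer vectors has covolume at least one in its span. Hence
$$\operatorname{covol}_{\|\cdot\|}(\bar L)=\frac{\operatorname{covol}_{\|\cdot\|}(L)}{\operatorname{covol}_{\|\cdot\|}(L\cap E)}\le C .$$
The quotient norm induced by $N$ is at most the restriction of $N$ to $E'$. On $E'$, the map $x\mapsto xv$ has norm at most $|\Gamma|^{1/2}|v|$. Its rank is at most $r/\tau$, by (A.1) applied to $W=(E'\cap\mathbb Q[\Gamma])v$. Therefore
$$\operatorname{covol}_N(\bar L)\le C(1+|v|)^{r/\tau},$$
and (A.2) yields $\lambda_q\le C(1+|v|)^{1/\tau}$.

Finally, $L$ is generated by $q$ independent vectors attaining the minima together with the lattice points of the parallelepiped they span. All of these satisfy $N(x)\le q\lambda_q$. ∎

The matching lower bound is a determinant argument of Liouville type.

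**Lemma A.3.** *There is $v\in V\setminus\{0\}$ such that, for all $J\ge1$, every nonzero sum of at most $J$ elements of $Gv\cup(-Gv)$ has length at least $cJ^{1-\tau}$.*

*Proof.* Choose a minimizer $v$ in (3.1) whose orbit has an irreducible rational span. Let $r$ and $\rho$ be the rational and the real dimension, so that $r/\rho=\tau$. The integer span $\Lambda$ of $Gv$ is a free abelian group of rank $r$. Regard it as a lattice in the abstract space $\Lambda\otimes_{\mathbb Z}\mathbb R$, equipped with a $\Gamma$-invariant Euclidean norm. The inclusion $\Lambda\subset V$ extends to an equivariant linear map $\Pi:\Lambda\otimes_{\mathbb Z}\mathbb R\to V$ of rank $\rho$.

A sum $x\ne0$ as in the statement has abstract norm at most $CJ$. By irreducibility, its orbit contains $r$ linearly independent lattice vectors. Their determinant is at least the covolume of $\Lambda$ in absolute value.

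Write these vectors as columns in an orthonormal basis adapted to $(\ker\Pi)^\perp\oplus\ker\Pi$. The entries of the first $\rho$ rows are bounded by $C|\Pi x|$, and the others by $CJ$. Thus $c\le|\Pi x|^\rho J^{r-\rho}$, which is the assertion. ∎

On any Euclidean space, fix a radial Schwartz probability density $K$ whose Fourier transform $\hat K(t)=\int e^{it\cdot y}K(y)\,dy$ vanishes for $|t|\ge1$. A normalized square of the Fourier transform of a smooth radial bump has these properties.

If $\varphi_P=\varphi_Q$ on $\{|t|<T\}$, then $P$ and $Q$ have the same convolution with $T^pK(T\,\cdot)$. Hence
$$W_1(P,Q)\le\frac2T\int|y|K(y)\,dy.\tag{A.3}$$

**Lemma A.4.** *Let $\Omega$ be a finite subset of a Euclidean space $E$ with $0\in\Omega$. Let*
$$b(y)=\sum_{\omega\in\Omega}b_\omega e^{-i\omega\cdot y}\qquad\text{and}\qquad\tilde b(y)=\sum_{\omega\in\Omega}b_\omega u_\omega e^{-i\omega\cdot y}$$
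*be nonnegative, with $b_0=u_0=1$. Suppose that, for $\omega_1,\dots,\omega_n\in\Omega$, the product $u_{\omega_1}\cdots u_{\omega_n}$ depends only on $\omega_1+\dots+\omega_n$, and that distinct sums of this form are at least $\Delta$ apart. Let $0<\delta\le\Delta/(3n)$ and $g(y)=\delta^{\dim E}K(\delta y)$.*

*Then $gb$ and $g\tilde b$ are probability densities with mean zero, and the Fourier transform of $g\tilde b$ at $\omega\in\Omega$ is $b_\omega u_\omega$. Moreover,*
$$\prod_{j=1}^n(g\tilde b)(y_j)=\int_E\prod_{j=1}^n(gb)(y_j-\mu)\,w(\mu)\,d\mu\tag{A.4}$$
*for a real integrable function $w$ with integral one.*

*Proof.* The Fourier transform of $g\tilde b$ is $\sum_\omega b_\omega u_\omega\hat g(t-\omega)$, and that of $gb$ is the same sum without the factors $u_\omega$. The terms have disjoint supports, and both transforms equal $\hat g$ near zero. This proves the first assertions.

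For a sum $\lambda=\omega_1+\dots+\omega_n$, let $U(\lambda)$ be the corresponding product. Choose a smooth function $\eta$ that equals one for $|t|\le\Delta/3$ and zero for $|t|\ge\Delta/2$. Define $w$ by $\hat w(t)=\sum_\lambda U(\lambda)\eta(t-\lambda)$, so that $\hat w(0)=1$.

On the support of $\prod_j\hat g(t_j-\omega_j)$ we have $|\sum_jt_j-\sum_j\omega_j|\le\Delta/3$, and therefore $\hat w(\sum_jt_j)=\prod_ju_{\omega_j}$. Thus the two sides of (A.4) have the same Fourier transform. Taking real parts makes $w$ real. ∎

## Appendix B. Proofs of the main results

### B.1 Proof of Theorem 3.1 and Theorem 3.2(a)

Assume (2.1) for some $m\ge3$. Comparing $(kt,-kt)$ with $(t,-t)$ shows that $|\varphi|$ is $G$-invariant.

Call $(s,t)$ a *chord* if $s\in Gt$ and $\varphi(t)\ne0$. Its *vector* is $s-t$ and its *ratio* is $\varphi(s)/\varphi(t)$. A chord with ratio one is *neutral*. Identity (2.1) gives the following rule.

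> (∗) If the vectors of at most $m$ chords sum to zero, then the product of their ratios is one.

**Step 1: finding the center.** Let $B$ be an open ball around zero on which $\varphi$ has no zeros. Write $\varphi=e^\psi$ on $B$, with $\psi$ continuous and $\psi(0)=0$. For $k\in G$, the function $f_k(t)=\psi(kt)-\psi(t)$ is purely imaginary.

Apply (∗) to the chords $(ks,s)$, $(kt,t)$ and $(s+t,k(s+t))$. This gives
$$f_k(s)+f_k(t)-f_k(s+t)\in2\pi i\mathbb Z$$
on the convex set where $s,t,s+t\in B$. By continuity the expression vanishes there, so $f_k$ is linear on $B$.

Integration against the Haar probability measure gives $\int\psi(kt)\,dk=\psi(t)-i\mu\cdot t$ for some $\mu\in\mathbb R^p$. The left side is $G$-invariant. After replacing $Y$ by $Y-\mu$, we may therefore assume that $\varphi$ is $G$-invariant on $B$.

**Step 2: invariance under $G_0$.** Let $A$ belong to the Lie algebra of $G$. Since $A$ is skew-symmetric, $e^{u_0A}-\mathrm{Id}$ has the same range as $A$ for a sufficiently small $u_0>0$. Fix $t\in\mathbb R^p$. For all small $|u|$ there is then $t'\in B$ with
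$$(e^{uA}-\mathrm{Id})t+(e^{u_0A}-\mathrm{Id})t'=0 .$$
Identity (2.1) with two factors and Step 1 give $\varphi(e^{uA}t)=\varphi(t)$. As $t$ was arbitrary, $u\mapsto\varphi(e^{uA}t)$ is locally constant, and hence constant. Thus $\varphi$ is $G_0$-invariant on $\mathbb R^p$. This proves Theorem 3.1 for connected groups.

**Step 3: cancelling the component orthogonal to $F$.** Fix $t$ with $\varphi(t)\ne0$, and write
$$t=t_0+v+t_\perp,\qquad t_0\in\operatorname{Fix}(G),\quad v\in V,\quad t_\perp\in F^\perp .$$
All three subspaces are $G$-invariant, since $G_0$ is normal in $G$.

For $k\in G$, the orbit $G_0kt_\perp$ is compact and path-connected. Its Haar mean lies in $F\cap F^\perp$ and is therefore zero. Differences of its points are also differences of points of $G_0kt$, and by Step 2 they are vectors of neutral chords. Lemma A.1 shows that each of $\pm kt_\perp$ is a sum of at most $\ell$ vectors of neutral chords.

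If $\tau=\infty$, then $v=0$. The vector $kt-t=kt_\perp-t_\perp$ is then cancelled by at most $2\ell$ neutral chords. For $m\ge2\ell+1=m_p$, rule (∗) gives $\varphi(kt)=\varphi(t)$. This equality also holds when $\varphi(t)=0$, because $|\varphi|$ is invariant. Theorem 3.1 follows.

**Step 4: the finite part.** Now let $\tau<\infty$, and assume that $B$ can be taken to be the unit ball. By (2.4) this holds for $P\in\mathcal T$.

The ranges of the matrices $k-\mathrm{Id}$, $k\in G$, span $\operatorname{Fix}(G)^\perp$, and $p$ of them suffice. Thus every $z\in V$ has a representation $z=\sum_{j\le p}(k_j-\mathrm{Id})z_j$ with $|z_j|\le C|z|$. Splitting each $z_j$ into equal parts of length less than one shows that $z$ is a sum of at most $C(1+|z|)$ vectors of neutral chords.

With $t$ as in Step 3, the ratio $\chi(k)=\varphi(kt)/\varphi(t)$ depends only on the class of $k$ in $\Gamma$. It defines a homomorphism $\chi(x)=\prod_\gamma\chi(\gamma)^{x_\gamma}$ on $I$. Write $x\in I$ as $\sum_{j=1}^J(\gamma_j-\gamma_j')$ with $J\le C\|x\|$, and choose representatives $k_j,k_j'\in G$. The ratios of the chords $(k_jt,k_j't)$ have product $\chi(x)$, and their vectors sum to
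$$xv+\sum_{j=1}^J(k_jt_\perp-k_j't_\perp).$$
This sum is cancelled by at most $C(1+|xv|)+2\ell J$ neutral chords. By (∗),
$$\chi(x)=1\qquad\text{whenever}\qquad C(1+\|x\|+|xv|)\le m .$$

By Lemma A.2, such elements generate $I$ as soon as $C(1+|t|)^{1/\tau}\le m$. In that case $\chi$ is trivial. Hence, for $m\ge m_0$,
$$\varphi(kt)=\varphi(t)\qquad\text{for all }k\in G\text{ and }|t|\le c\,m^\tau.\tag{B.1}$$
The law with characteristic function $\int\varphi(kt)\,dk$ belongs to $\mathcal S_G$. Applying (A.3) to this law gives $d(P)\le Cm^{-\tau}$. ∎

### B.2 Proof of Theorem 3.2(b)

Take $v$ from Lemma A.3. Put $E=\operatorname{span}_{\mathbb R}(Gv)$ and $\Omega=\{0\}\cup Gv\cup(-Gv)$. Let $b_\omega=1/|\Omega|$ for $\omega\ne0$, and let $u_\omega=e^{i\omega\cdot a}$ for some $a\in E$. In the notation of Lemma A.4, $b$ is $G$-invariant, $0\le b\le2$ and $\tilde b(y)=b(y-a)$. By Lemma A.3, we can apply Lemma A.4 with
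$$\Delta=c(2n)^{1-\tau},\qquad\delta=\Delta/(3n)\asymp n^{-\tau}.$$

Let $R_a$ be the product of the law with density $g\tilde b$ on $E$ and the standard normal law on $E^\perp$. It has mean zero, and $R_0\in\mathcal S_G$. By (A.4), the pair $(R_a,R_0)$ has a representation of the form (3.2).

Fix $k\in G$ with $kv\ne v$, and take $a=\pi(kv-v)/|kv-v|^2$. Then
$$|\varphi_{R_a}(kv)-\varphi_{R_a}(v)|=2/|\Omega|.\tag{B.2}$$

Let $Q\in\mathcal S_G$ and suppose that $\eta=W_1(R_a,Q)<\infty$. Then $Q$ has a mean, of length at most $\eta$. The mean differs from any center by a $G$-fixed vector, so $Q$ is symmetric about its mean. The centered version $Q'$ of $Q$ satisfies $W_1(R_a,Q')\le2\eta$ and $\varphi_{Q'}(kv)=\varphi_{Q'}(v)$. The left side of (B.2) is therefore at most $4\eta|v|$, and
$$d(R_a)\ge\frac1{2|\Omega||v|}.$$

Under both $R_a$ and $R_0$ we have $\mathbb E|Y|\le C/\delta$. Let $P_n$ and $Q_n$ be their images under $y\mapsto\delta y/(4C)$. Markov's inequality places both in $\mathcal T$. The representation (3.2) is preserved, and $d(P_n)\ge c\,n^{-\tau}$.

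By Fubini's theorem, $P_n$ is invisible at degree $n$, which gives the lower bound in (3.3). The upper bound follows from part (a), since $H_{\lfloor n/2\rfloor}$ is a null kernel. ∎

### B.3 Proof of Theorem 3.3

Put $N=2n+1$ and consider, on the circle with normalized Lebesgue measure, the densities
$$q(\theta)=1+\tfrac12(\cos\theta+\cos N\theta),\qquad\tilde q(\theta)=1+\tfrac12(\cos\theta+\sin N\theta).$$
No reflection $\theta\mapsto\sigma-\theta$ preserves $\tilde q$. Indeed, the first harmonic forces $\sigma=0$, and the second is odd. By compactness and the Cauchy–Schwarz inequality,
$$\rho=\max_\sigma\frac1{2\pi}\int_0^{2\pi}\sqrt{\tilde q(\theta)\tilde q(\sigma-\theta)}\,d\theta<1 .$$
Choose $J$ with $\rho^J\le\varepsilon$ and rationally independent real numbers $\xi_1,\dots,\xi_J$. Set
$$b(y)=\prod_{j=1}^Jq(\xi_jy),\qquad\tilde b(y)=\prod_{j=1}^J\tilde q(\xi_jy).$$

A sum of $n$ frequencies of $b$ has the form $\sum_j(r_j+Nl_j)\xi_j$. Here $r_j$ and $l_j$ are the signed counts of the two harmonics, so $|r_j|\le n$. The corresponding product of the factors $u_\omega$ is $i^{\sum_jl_j}$. Since $N>2n$, the sum determines all $l_j$. Lemma A.4 thus applies for every sufficiently small $\delta$. As $gb$ is even, the density $f=g\tilde b$ is invisible at degree $n$.

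For $\mu\in\mathbb R$, the inequality of arithmetic and geometric means and the substitution $y\mapsto2\mu-y$ give
$$\int\sqrt{f(y)f(2\mu-y)}\,dy\le\int g(y)\sqrt{\tilde b(y)\tilde b(2\mu-y)}\,dy.\tag{B.3}$$
For every continuous function $\Phi$ on the $J$-dimensional torus, $\int g(y)\Phi(\xi_1y,\dots,\xi_Jy)\,dy$ tends to the mean of $\Phi$ as $\delta\to0$. This is immediate for trigonometric polynomials and follows in general by approximation. The convergence is uniform on compact sets of continuous functions.

The functions $\prod_j\{\tilde q(\theta_j)\tilde q(\sigma_j-\theta_j)\}^{1/2}$, indexed by $\sigma$ in the torus, form such a set. For small $\delta$, the right side of (B.3) is therefore at most $2\varepsilon$ for all $\mu$. Hence $f$ has total variation distance at least $1-2\varepsilon$ from each of its reflections. By the triangle inequality, its distance from any symmetric law is at least half of this. ∎

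### B.4 Proof of Theorem 3.4

(a) We reduce the problem to Bernoulli trials, following Lehmann (1951). For $1\le m\le n/2$, let $\bar H_m=\sum_{j\le m}2^{-j}H_j$, regarded as a kernel of degree $2m$. Form $\lfloor n/(2m)\rfloor$ disjoint blocks of size $2m$. For each block, draw a Bernoulli variable with conditional success probability $1/2+\bar H_m/8$. These variables are independent, with success probability
$$\frac12+\frac18\sum_{j\le m}2^{-j}\mathcal D_j^2(P).$$
Let $\Psi_{n,m}$ be the one-sided randomized binomial test of size $\alpha$ for the value $1/2$. Its power is $\alpha$ if $\mathcal D_m(P)=0$ and exceeds $\alpha$ otherwise. Define
$$\Psi_n=(1-n^{-1})\,\Psi_{n,\lfloor\sqrt{n/2}\rfloor}+n^{-1}\,\Psi_{n,\lfloor n/2\rfloor}.$$

Only consistency remains to be shown. By the law of large numbers, it suffices that $P\notin\mathcal S_G$ implies $\mathcal D_j(P)>0$ for some $j$. For $\tau=\infty$ this is Theorem 3.1.

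For $\tau<\infty$, suppose that all $\mathcal D_j(P)$ vanish, and rescale so that $\varphi$ has no zero in the unit ball. The center in Step 1 does not depend on $m$. Letting $m\to\infty$ in (B.1) gives $P\in\mathcal S_G$.

(b) In the notation of B.2, the law $R_{ua}$ has mean zero and satisfies $\varphi_{R_{ua}}(kv)\ne\varphi_{R_{ua}}(v)$ for $0<u\le1$. It is therefore not in $\mathcal S_G$. As $u\to0$, it converges to $R_0$ in total variation.

Thus every translate of $Q_n$ is a limit of alternatives in total variation, and an unbiased test $\Psi$ has rejection probability exactly $\alpha$ there. Integrating $\Psi$ against (3.2) gives $\mathbb E_{P_n}\Psi=\alpha$. ∎

### B.5 Proof of Theorem 4.1

**The support of $\pi_2$.** Two pairs forming a point of $Z_2$ have the same Gram matrix. They are therefore related by an orthogonal matrix that fixes their common sum. If this sum is nonzero, the point lies in the support of $\pi_2$.

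If the sum is zero, the matrix can be chosen as a reflection or the identity. Since $p\ge2$, it fixes some $z\ne0$. Adding a small multiple of $z$ to the second vector of both pairs reduces this case to the first. Hence $\pi_2$ has support $Z_2$.

**The characterization.** Assume (2.1) with $m=2$. Choose $\delta>0$ such that $\varphi=e^\psi$ on $B=\{|t|<\delta\}$, with $\psi$ continuous, $\psi(0)=0$ and $|\psi|<1$. We may then take logarithms in (2.1). For $s,t\in B$ with $|s|=|t|$, compare the pair $(s,(t-s)/2)$ with the pair $(t,(s-t)/2)$. This gives
$$\psi(s)-\psi(t)=\Lambda(s-t),\qquad\Lambda(a):=\psi(a/2)-\psi(-a/2).\tag{B.4}$$
The function $\Lambda$ is continuous, odd and purely imaginary on $\{|a|<2\delta\}$.

If $a\perp b$ and $|a+b|<2\delta$, the points $-(a+b)/2$, $(a-b)/2$ and $(a+b)/2$ lie in $B$ and have equal length. By (B.4),
$$\Lambda(a+b)=\Lambda(a)+\Lambda(b).$$
We now use the classical argument for odd orthogonally additive functions (see Rätz, 1985). Let $e,e'$ be orthonormal, and let $u,w>0$ with $u+w<2\delta$. The vectors $ue+\sqrt{uw}\,e'$ and $we-\sqrt{uw}\,e'$ are orthogonal. Hence $\Lambda((u+w)e)=\Lambda(ue)+\Lambda(we)$, and $\Lambda$ is linear on each line through zero. Decomposition along an orthonormal basis gives $\Lambda(a)=i\mu\cdot a$ for some $\mu\in\mathbb R^p$.

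By (B.4), $e^{-i\mu\cdot t}\varphi(t)$ is radial on $B$. Step 2 of B.1 uses only two factors, and it shows that this function is $SO(p)$-invariant everywhere. Since $p\ge2$, it is radial.

It follows that, for $n\ge4$, the test $\alpha+\frac14\min(\alpha,1-\alpha)H_2(Y_1,\dots,Y_4)$ is strictly unbiased.

**Three observations do not suffice.** Let $\beta$ be the power function of an unbiased test with $n\le3$. Non-spherical densities are $L^1$-dense among all densities. Hence $\beta\ge\alpha$ on all densities, with equality on the spherical ones.

Let $\mathcal C$ be the convex class of densities whose ratio to $(1+|y|^2)^{-(p+1)/2}$ is bounded away from zero and infinity. Suppose that $f_0,f_1\in\mathcal C$ satisfy $\beta(f_0)=\beta(f_1)=\alpha$. Then
$$u\mapsto\beta\big((1-u)f_0+uf_1\big)-\alpha$$
is a polynomial of degree at most three, and it is nonnegative on a neighborhood of $[0,1]$. It has double zeros at $0$ and $1$, so it vanishes identically. Thus $\{f\in\mathcal C:\beta(f)=\alpha\}$ is convex.

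This set contains every proper mixture of a uniform density on a ball and the Cauchy density with the same center. Convex combinations of these mixtures are $L^1$-dense among all densities. Therefore $\beta=\alpha$ at every density. ∎

### B.6 Proof of Theorem 4.2

The relation $P\sim_nQ$ means that
$$\prod_j\varphi_P(t_j)=\prod_j\varphi_Q(t_j)\tag{B.5}$$
for any collection of at most $n$ vectors with sum zero. In particular $|\varphi_P|=|\varphi_Q|$. Since $H_m$ is translation invariant, we also have $\mathcal D_{\lfloor n/2\rfloor}(P)=0$.

The first assertion of (a) now follows from Theorem 3.1. The first assertion of (b) follows from B.1, where membership in $\mathcal T$ was used only to exclude zeros of $\varphi$ in the unit ball.

Now let $\operatorname{Fix}(G)=\{0\}$, and center $Q$ at zero. On the open $G$-invariant set $U=\{\varphi_Q\ne0\}$, put $\chi=\varphi_P/\varphi_Q$. By (B.5), the product of $\chi$ over at most $n$ points of $U$ with sum zero equals one. In particular $\chi(-t)=1/\chi(t)$.

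Let $B\subset U$ be an open ball around zero, taken to be the unit ball in case (b). As in Step 1 of B.1, $\chi(t)=e^{i\mu\cdot t}$ on $B$ for some $\mu$. After translating $P$ we may assume $\chi=1$ on $B$. The triple $(t',-t,t-t')$ then shows that $\chi$ is locally constant on $U$. Hence it is constant on $G_0$-orbits.

Fix $t\in U$, write $t=v+t_\perp$ as before, and choose representatives $k_\gamma$ of the classes $\gamma\in\Gamma$. For $x\in\mathbb Z[\Gamma]$, take $|x_\gamma|$ copies of $\operatorname{sign}(x_\gamma)k_\gamma t$ for each $\gamma$. We complete these points to a collection with sum zero as follows.

* By Lemma A.1, the $F^\perp$-component of each point is cancelled by at most $\ell$ pairs $s,-s'$, where $s$ and $s'$ lie in one $G_0$-orbit in $U$. Each pair contributes $\chi(s)\chi(-s')=1$.
* The remaining sum $xv$ is zero in case (a). In case (b) it is cancelled by at most $1+|xv|$ points of $B$.

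In case (a), take $x$ to be the identity element of $\Gamma$. At most $2\ell+1=m_p$ points are used, so $\chi(t)=1$. Thus $P=Q$.

In case (b), we obtain $\prod_\gamma\chi(k_\gamma t)^{x_\gamma}=1$ whenever $C(1+\|x\|+|xv|)\le n$. Lemma A.2 with $L=\mathbb Z[\Gamma]$ gives $\chi(t)=1$ for $|t|\le cn^\tau$ and $n\ge n_0$. Both characteristic functions vanish outside $U$, so (A.3) proves the bound.

Both bounds in (b) have optimal order, because (3.2) implies $P_n\sim_nQ_n$, while $d(P_n)\ge cn^{-\tau}$.

Finally, let $G=O(p)$ with $p\ge2$. The proof that $\chi$ is constant on $G_0$-orbits, which are now spheres, used only $n\ge3$. On each sphere in $U$, an antipodal pair gives $\chi^2=1$, and an equilateral triangle centered at zero gives $\chi^3=1$. Hence $\chi=1$. ∎

## References

Albisetti, I., Balabdaoui, F. and Holzmann, H. (2020). Testing for spherical and elliptical symmetry. arXiv:2004.13151.

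Babić, S., Gelbgras, L., Hallin, M. and Ley, C. (2021). Optimal tests for elliptical symmetry: specified and unspecified location. *Bernoulli* 27.

Bai, L. and Dette, H. (2025). Measuring deviations from spherical symmetry. arXiv:2510.18598.

Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers.* Springer.

Chiu, K. and Bloem-Reddy, B. (2023). Non-parametric hypothesis tests for distributional group symmetry. arXiv:2307.15834.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Jaming, P. and Kolountzakis, M. N. (2003). Reconstruction of functions from their triple correlations. *New York J. Math.* 9.

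Kane, D. M. (2015). Small designs for path-connected spaces and path-connected homogeneous spaces. *Trans. Amer. Math. Soc.* 367.

Koltchinskii, V. I. and Li, L. (1998). Testing for spherical symmetry of a multivariate distribution. *J. Multivariate Anal.* 65.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.* 22.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

Randles, R. H., Fligner, M. A., Policello, G. E. and Wolfe, D. A. (1980). An asymptotically distribution-free test for symmetry versus asymmetry. *J. Amer. Statist. Assoc.* 75.

Rätz, J. (1985). On orthogonally additive mappings. *Aequationes Math.* 28.

Rokhsar, D. S., Wright, D. C. and Mermin, N. D. (1988). The two-dimensional quasicrystallographic space groups with rotational symmetries less than 23-fold. *Acta Cryst. A* 44.

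Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. *Adv. Math.* 52.

Yellott, J. I. and Iverson, G. J. (1992). Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Amer. A* 9.

Zhu, L.-X. and Neuhaus, G. (2003). Conditional tests for elliptical symmetry. *J. Multivariate Anal.* 84.
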